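# A sharp computational threshold for the effective action of shallow Bayesian ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel renormalisation describes a Bayesian neural network of width $N$, trained on a proportional number $P$ of examples, through an effective action with finitely many order parameters. The action was conjectured to be exact for one hidden layer, but recent simulations show that it fails when a few hidden units condense. Here we ask how far this theory, or any efficiently computable replacement, can be pushed. We work at positive temperature, with bounded labels and normalised inputs whose Gram matrix has bounded absolute row sums. In terms of an explicit spectral parameter $\chi$, computed from the saddle point, we prove that: (i) for one hidden layer, any Lipschitz activation and any load $P/N$, the action gives the asymptotically exact free energy and mean predictor when $\chi\le\chi_0<1$; (ii) for ReLU and any $\chi_0>1$, approximating either quantity on data with $\chi\le\chi_0$ is NP-hard at every sufficiently small load; (iii) at any depth and load, for any non-affine Lipschitz activation, it is NP-hard to distinguish almost perfect generalisation from none, once the labels and row sums may be sufficiently large constants.

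## I. Introduction

A central aim of the statistical mechanics of learning is to predict the performance of a network from its training set, without training it. At infinite width this aim is met, since a Bayesian network reduces to Gaussian process regression [1]. Pacelli, Ariosto, Pastore, Ginelli, Gherardi and Rotondo [2] proposed a formula of comparable simplicity for the proportional limit, where $P$ and the widths diverge together. For one hidden layer, the infinite-width kernel is multiplied by a scalar that minimises an effective action. Their derivation uses a central limit theorem of Breuer–Major type, whose main hypothesis is a bound on the row sums of the input Gram matrix. They conjectured that the result is exact.

The theory is established for linear networks [3–5]. Reductions to linear models are also known for random inputs labelled by a teacher drawn from the prior [6,7]. For non-linear networks on a fixed dataset, it is supported by heuristic arguments and simulations [8,9]. Very recently, Baglioni *et al.* [10] found that it breaks down beyond a data-dependent load, where a few units acquire readout weights of order $\sqrt N$. They describe this condensed phase with an approximate closure and with the replica method. Related phases occur in mean-field scaling [11,12].

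Two questions arise. Can the validity of the action be certified from the data? Where it cannot, could a richer theory take its place?

The second question belongs to computational complexity. It is NP-hard to train a small network [13], or to find the unit best correlated with given labels [14]. These results do not settle the question, because a wide posterior need not solve either problem. Indeed, sufficiently wide posteriors admit sampling guarantees [15,16]. The closest model for our answer comes from Ising systems, where a spectral condition ensures fast mixing [17] and any relaxation of it makes the partition function NP-hard to approximate [18,19].

In this work we find such a threshold for the effective action. Below it, we prove the conjecture of Ref. [2] for the free energy and the mean predictor at positive temperature. Immediately above it, for ReLU units at small load, the onset of condensation encodes the maximum cut of a graph. We then prove a coarser hardness result for deep networks at every load.

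*Problem setting –* A dataset consists of $2P$ labelled inputs $x^\mu$ of unit norm. The first $P$ form the training set, with labels $y\in\mathbb R^P$. The others form the test set, with labels $y_*$. We write $\mathbf C_{\mu\nu}=x^\mu\cdot x^\nu$ for the full Gram matrix and $C$ for its training block. A dataset is **$B$-regular** if its labels lie in $[-B,B]$ and

$$\sum_{\nu=1}^{2P}|\mathbf C_{\mu\nu}|\le B\qquad\text{for every }\mu. \tag{1}$$

This is the Breuer–Major condition of Ref. [2] for activations of Hermite rank one, such as Erf and ReLU.

The network has $L$ hidden layers:

$$h^{(1)}=W^{(1)}x,\qquad h^{(\ell)}=\frac{W^{(\ell)}\sigma(h^{(\ell-1)})}{\sqrt{N_{\ell-1}}},\qquad f(x)=\frac{v\cdot\sigma(h^{(L)})}{\sqrt{N_L}} .$$

All weights have standard Gaussian priors, and $N_\ell=\lceil P/\alpha_\ell\rceil$ with fixed loads $\alpha_\ell>0$. Let $f$ and $f_*$ be the vectors of training and test outputs. At a fixed temperature $T>0$, the partition function and the generalisation error are

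$$Z=\mathbb E\,e^{-|y-f|^2/2T},\qquad \epsilon_{\rm g}=\frac1P\big\langle|y_*-f_*|^2\big\rangle ,$$

where $\mathbb E$ is the prior average and $\langle\cdot\rangle$ the posterior average. In computational statements, $T$ and the loads are fixed rationals. The input is the Gram matrix together with the labels, all rational.

## II. Results

### A. Exactness of the one-hidden-layer effective action below the threshold

Let $L=1$, $N=N_1$ and $\alpha=\alpha_1$. The infinite-width kernel is $\mathbf K_{\mu\nu}=\mathbb E\,\sigma(w\cdot x^\mu)\sigma(w\cdot x^\nu)$, with training block $K$ and test–training block $K_*$. After eliminating one of its two conjugate variables, the action of Ref. [2] reads

$$S(Q)=Q-1-\log Q+\frac1N\log\det\Big(1+\frac{QK}{T}\Big)+\frac1N\,y^\top(T+QK)^{-1}y . \tag{2}$$

Let $\bar Q>0$ be a minimiser and set $t=(T+\bar QK)^{-1}y$. The predicted partition function and mean predictor are

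$$Z_{\rm KR}=e^{-NS(\bar Q)/2},\qquad \Gamma=\bar QK_*t .$$

Suppose that $\sigma$ is Lipschitz, with $\sigma'\in[s_0-s_1,s_0+s_1]$ almost everywhere. For ReLU, $s_0=s_1=1/2$. Our control parameter is

$$\chi=\frac1N\Big(s_1\|C\|^{1/2}\,|t|+|s_0|\,(t^\top Ct)^{1/2}\Big)^2, \tag{3}$$

where $\|\cdot\|$ is the operator norm.

**Theorem 1.** *Fix a Lipschitz activation, $\alpha,T,B>0$ and $\chi_0<1$. Along every sequence of $B$-regular datasets with $P\to\infty$ and $\chi\le\chi_0$,*

$$\log Z=\log Z_{\rm KR}+o(P),\qquad \frac1P\sum_\mu\big|\langle f_*^\mu\rangle-\Gamma_\mu\big|\to0 .$$

No generative model for the data is assumed, and the activation need not have zero mean.

The parameter $\chi$ has a simple meaning. At the saddle point, each hidden unit is reweighted by $e^{q^2/2}$, where $q(w)=N^{-1/2}\sum_\mu t_\mu\sigma(w\cdot x^\mu)$. A central limit theorem describes typical values of $q$, but it does not control this exponential weight. The Lipschitz constant of $q$ is at most $\sqrt\chi$, so $\chi<1$ prevents rare units from dominating the average.

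### B. Hardness of shallow ReLU networks above the threshold

The condition $\chi<1$ comes from a crude Lipschitz estimate, and one might expect a finer theory to go well beyond it. The next result excludes this.

**Theorem 2.** *Let $L=1$, let $\sigma$ be ReLU, and fix $T>0$ and $\chi_0>1$. There are $\varepsilon,\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and a suitable constant $B$, it is NP-hard to distinguish the following two cases among $B$-regular datasets with $\chi\le\chi_0$:*

*(a) $|\log Z-\log Z_{\rm KR}|\le\varepsilon P$ and $|y_*\cdot\langle f_*\rangle|\le\varepsilon P$;*

*(b) $\log Z-\log Z_{\rm KR}\ge4\varepsilon P$ and $y_*\cdot\langle f_*\rangle\ge4\varepsilon P$.*

*In particular, on this class it is NP-hard to approximate $P^{-1}\log Z$, or $\langle f_*\rangle$ in mean absolute error, within a sufficiently small constant.*

Unless $\mathsf P=\mathsf{NP}$, the constant $1$ in Theorem 1 therefore cannot be increased, even if Eq. (2) is replaced by an arbitrary polynomial-time algorithm. Above the threshold it is hard even to decide whether Eq. (2) is correct. Case (b) also gives unconditional counterexamples to exactness under condition (1) alone, at arbitrarily small load.

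The datasets are built from graphs. The limiting action does not depend on the graph. In contrast, a single condensed unit lowers the free energy when the graph has a large cut, and no condensate does so when all its cuts are small.

### C. Hardness of predicting generalisation in deep networks

Once we give up the sharp constant, the obstruction extends to every depth, load and Lipschitz non-linearity, and the gap becomes almost maximal.

**Theorem 3.** *Fix $L\ge1$, loads $\alpha_1,\dots,\alpha_L$, $T>0$ and a non-affine Lipschitz activation. There is a constant $c_0$ with the following property. For every integer $Y$ with $Y>\sqrt{c_0+1}$, among $(1+8Y^2)$-regular datasets with labels $\pm Y$, it is NP-hard to distinguish*

$$\epsilon_{\rm g}\le c_0\qquad\text{from}\qquad\epsilon_{\rm g}\ge Y^2-1 .$$

The zero predictor has error $Y^2$. For large $Y$, the two cases thus have relative error close to zero and at least close to one. The hard inputs are almost orthonormal: their off-diagonal overlaps tend to zero uniformly.

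## III. Discussion

Theorems 1 and 2 show that the scalar theory of Ref. [2] is optimal in a precise sense. For shallow ReLU networks on regular data, it is exact throughout the range $\chi\le\chi_0<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time theory is accurate at all loads throughout a range $\chi\le\chi_0$ with $\chi_0>1$.

This constrains theories of the condensed phase. A description such as that of Ref. [10] may be accurate on natural datasets. Any version that is exact on all regular datasets must contain an NP-hard problem. Theorem 3 imposes the same limit on corrections to the deep effective action.

Our results have several limits. The hardness statements concern worst-case data, and $\chi>1$ does not imply that the action fails on a particular dataset. Sharpness is proved for ReLU at small load; at a fixed load, or for Erf, the optimal constant may exceed one. Theorem 1 does not treat the predictive variance or $T=0$, and condition (1) excludes isotropic random inputs of dimension proportional to $P$. Determining the threshold at each fixed load, and for deep networks, remains open.

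## Methods

### A. Notation and cited results

Limits are taken along arbitrary sequences with $P\to\infty$. Consequently, $o(\cdot)$ estimates are uniform over any family all of whose sequences satisfy the hypotheses. The letter $g$ denotes a standard normal variable, $\mathbf 1$ the all-ones vector, and $\Lambda$ a Lipschitz constant of $\sigma$.

We use three standard facts.

**(G1)** A $\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\lambda^2$ and $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\lambda^2/2}$. Hence $\mathbb Ee^{(F-\mathbb EF)^2/2}\le(1-\lambda^2)^{-1/2}$ if $\lambda<1$ [20].

**(G2)** Consider a matrix with both dimensions $O(P)$ and independent, centred, uniformly sub-Gaussian columns. Its norm exceeds $c\sqrt P+r$ with probability at most $2e^{-r^2/c}$, for some constant $c$ [20].

**(G3)** A law with relative entropy $D$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2D$ [21].

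The reductions start from two gap problems.

**(H1)** For some $\gamma_0>0$, given an integer $k$ and an $n$-vertex graph of maximum degree three, it is NP-hard to distinguish maximum cut at most $k$ from maximum cut at least $k+\gamma_0n$ [22].

**(H2)** Consider systems of equations $\vartheta_i\vartheta_j\vartheta_k=\pm1$, each in three distinct $\pm1$ variables. For every $\delta_0>0$, it is NP-hard to distinguish systems in which a fraction $1-\delta_0$ can be satisfied from those in which at most $1/2+\delta_0$ can [23].

In Secs. B–E, $L=1$ and the inputs satisfy (1). Set

$$h_\mu=w\cdot x^\mu,\quad \phi_\mu=\sigma(h_\mu),\quad m=\mathbb E\sigma(g),\quad \phi^\circ=\phi-m\mathbf 1,\quad \mathbf K^\circ=\mathbf K-m^2\mathbf 1\mathbf 1^\top .$$

The Hermite expansion gives $|\mathbf K^\circ_{\mu\nu}|\le\Lambda^2|\mathbf C_{\mu\nu}|$. Thus $\mathbf K^\circ$ has bounded absolute row sums and bounded norm. Training vectors are extended by zero when necessary.

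We call a sequence of vectors **spread** if, for every $\varepsilon>0$, it eventually lies within $\varepsilon\sqrt P$ of a sequence with uniformly bounded entries. Spread sequences form a linear space. By truncation, it contains every sequence with $\sum_\mu\tau_\mu^4=O(P)$.

Let $y$ be spread and let $Q$ stay in a compact subset of $(0,\infty)$. Put $G=T+QK$ and $G^\circ=T+QK^\circ$. The inverse of $G^\circ$ is uniformly approximable in norm by polynomials in $K^\circ$, and these preserve boundedness of entries. So $(G^\circ)^{-1}$ preserves spread sequences. The Sherman–Morrison formula gives

$$G^{-1}y=(G^\circ)^{-1}(y-\bar c\mathbf 1),\qquad \bar c=Qm^2\,\mathbf 1^\top G^{-1}y=\frac{Qm^2\,\mathbf 1^\top(G^\circ)^{-1}y}{1+Qm^2\,\mathbf 1^\top(G^\circ)^{-1}\mathbf 1}=O(1). \tag{4}$$

The saddle-point equation is

$$1-\bar Q=\frac{\bar Q}{N}\Big[\operatorname{Tr}K(T+\bar QK)^{-1}-t^\top Kt\Big]. \tag{5}$$

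It implies $(1+\operatorname{Tr}K/TN)^{-1}\le\bar Q\le1+|y|^2/4TN$. By (4), $t$ is therefore spread and $m\,\mathbf 1\cdot t=O(1)$.

### B. Gaussian equivalence for spread vectors

We use Stein's method together with a variance bound, as in Ref. [24]. Define

$$\psi(h)=\int_0^1\mathbb E\,\sigma'\big(rh+\sqrt{1-r^2}\,g\big)\,dr .$$

Then $|\psi|,|\psi'|\le\Lambda$. Moreover $h\psi-\psi'=\sigma-m$, as one checks on Hermite polynomials. For $q_\tau=\tau\cdot\phi^\circ/\sqrt N$, Gaussian integration by parts gives

$$\mathbb E[q_\tau H(w)]=\frac1{\sqrt N}\sum_\mu\tau_\mu\,\mathbb E\big[\psi(h_\mu)\,x^\mu\cdot\nabla H(w)\big]. \tag{6}$$

**Lemma 1.** *Let $\tau$ be spread and $|\tau'|^2=O(P)$. The variable*

$$\Theta(\tau,\tau')=\frac1N\sum_{\mu,\nu}\tau_\mu\psi(h_\mu)\,\mathbf C_{\mu\nu}\,\sigma'(h_\nu)\tau'_\nu$$

*is bounded, and $\Theta(\tau,\tau')-\tau^\top\mathbf K^\circ\tau'/N\to0$ in probability. Moreover, uniformly for bounded $s$,*

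$$\mathbb Ee^{isq_\tau}=e^{-s^2\tau^\top\mathbf K^\circ\tau/2N}+o(1).$$

*Proof.* Equation (6) with $H=q_{\tau'}$ identifies the mean of $\Theta$. Since $|\Theta|\le\Lambda^2B|\tau||\tau'|/N$, we may assume that $\tau$ has bounded entries. By (1), the sums $\sum_\mu\tau_\mu\psi(h_\mu)\mathbf C_{\mu\nu}$ are then bounded.

Replace $\sigma'$ by a bounded Lipschitz function at Gaussian $L^1$ distance $\varepsilon$. This changes $\Theta$ by $O(\varepsilon)$ in $L^1$, because $\sum_\nu|\tau'_\nu|=O(P)$. After the replacement, the gradient of $\Theta$ in $h$ has norm $O(|\tau'|/N)$. The map $w\mapsto h$ is $\sqrt B$-Lipschitz, so the variance is $O(1/N)$ by (G1). This proves concentration.

Finally, (6) gives $\partial_s\mathbb Ee^{isq_\tau}=-s\,\mathbb E[\Theta(\tau,\tau)e^{isq_\tau}]$. Replacing $\Theta$ by its mean and integrating proves the last claim. ∎

By linearity, finitely many such $q_\tau$ are jointly asymptotically Gaussian.

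### C. Upper bound on the partition function

For $V<1$, define

$$J(V)=\max_{Q>0}\Big[VQ-(Q-1-\log Q)-\frac1N\log\det\Big(1+\frac{QK}T\Big)\Big].$$

The maximiser solves $Q(1-V)+N^{-1}\operatorname{Tr}QK(T+QK)^{-1}=1$. The left side increases in $Q$ with slope at least $1-V$. Hence the maximiser is unique and equals $J'(V)$, and

$$0<J'\le(1-V)^{-1},\qquad 0\le J''\le(1-V)^{-2}. \tag{7}$$

For $\tau=(\tilde t,u)\in\mathbb R^P\times\mathbb R^P$, set

$$U(\tau)=-\tilde t\cdot y+\frac T2|\tilde t|^2+\frac N2J\Big(\frac{\tau^\top\mathbf K\tau}N\Big).$$

If $t^\top Kt<N$, Eq. (5) shows that $J'(t^\top Kt/N)=\bar Q$. Therefore

$$U(t,0)=\log Z_{\rm KR}. \tag{8}$$

**Lemma 2.** *Let $\tau=(\tilde t,u)$ be spread, with $m\,\mathbf 1\cdot\tau=O(1)$, and let $\zeta(w)\to0$ in probability. Suppose that $q=\tau\cdot\phi/\sqrt N+\zeta$ satisfies $\mathbb Ee^{pq^2/2}=O(1)$ for a fixed $p>1$. Then*

$$\log Z+\Big\langle u\cdot f_*+\sum_iv_i\zeta(w_i)\Big\rangle\le U(\tau)+o(P).$$

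*Proof.* Gaussian equivalence can fail for Fourier variables that are not spread. Reference [2] assumes that these contribute negligibly. We remove them with a band-limited majorant, a classical device from local limit theorems.

*Step 1: the majorant.* Let $\xi\sim\mathcal N(0,1/T)$. For every $\varepsilon>0$ there are $R$ and a function $\omega$ such that

$$|\omega|\le(1+\varepsilon)1_{[-R,R]},\qquad \mathbb E[\omega(\xi)e^{i\xi r}]\ge e^{-r^2/2T}\quad\text{for all real }r. \tag{9}$$

To construct $\omega$, start from a smooth even cutoff at scale $R$. The discarded part of the Gaussian density tends to zero in $L^1$, as does its second derivative. The error in the Fourier transform is thus at most $\delta_R/(1+r^2)$, with $\delta_R\to0$. The function

$$\frac{\sin^2r}{r^2}+\frac{\cos^2r}{(r-\pi/2)^2}$$

is at least $c/(1+r^2)$ for some $c>0$. Its Fourier transform is bounded and supported in $[-2,2]$. Adding $\delta_R/c$ times this function gives (9) for large $R$.

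*Step 2: factorisation.* Let $\mathcal O=u\cdot f_*+\sum_iv_i\zeta(w_i)$. Write

$$e^{-|y-f|^2/2T}=e^{\tilde t\cdot(f-y)+T|\tilde t|^2/2}\,e^{-|f-y+T\tilde t|^2/2T},$$

and apply (9) to each coordinate of the last factor. Since the units are independent,

$$Z\langle e^{\mathcal O}\rangle\le(1+\varepsilon)^Pe^{-\tilde t\cdot y+T|\tilde t|^2/2}\;\mathbb E_\xi\Big[1_{|\xi|_\infty\le R}\,\big|\mathbb E_{v,w}e^{v(q+i\xi\cdot\phi/\sqrt N)}\big|^N\Big]. \tag{10}$$

Here $\xi\sim\mathcal N(0,I_P/T)$, and $(v,w)$ are the weights of a single unit.

*Step 3: one unit.* Put $V=\tau^\top\mathbf K\tau/N$ and $V_\xi=\xi^\top K^\circ\xi/N$. Every sequence of vectors $\xi$ in (10) is spread. By Lemma 1, $(q,q_\xi)$ is asymptotically a centred Gaussian pair with variances $V$ and $V_\xi$. Fatou's lemma gives $\limsup V\le1/p$.

The moment hypothesis makes $e^{vq}$ uniformly integrable for each fixed $v$. The mean of $\xi\cdot\phi$ contributes only a phase, so

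$$\big|\mathbb E_we^{v(q+i\xi\cdot\phi/\sqrt N)}\big|=e^{v^2(V-V_\xi)/2}+o(1).$$

The left side is $O(e^{v^2/2p})$, because $vq\le v^2/2p+pq^2/2$. By dominated convergence in $v$, the modulus in (10) is at most $(1-V+V_\xi)^{-1/2}+o(1)$, uniformly in $\xi$. Since $V_\xi$ is bounded, this error contributes a factor $e^{o(P)}$.

*Step 4: the order parameter.* Let $NQ$ have the chi-squared law with $N$ degrees of freedom. Dropping the indicator, we obtain

$$\mathbb E_\xi(1-V+V_\xi)^{-N/2}=\mathbb E_\xi\mathbb E_Q\,e^{NQ(V-V_\xi)/2}=\mathbb E_Q\frac{e^{NQV/2}}{\det(1+QK^\circ/T)^{1/2}} .$$

Replacing $K^\circ$ by $K$ costs at most a factor $(1+Qm^2P/T)^{1/2}$. The density of $Q$ is $O(\sqrt N)\,Q^{-1}e^{-N(Q-1-\log Q)/2}$, so Laplace's bound gives $e^{NJ(V)/2+o(P)}$. Apply Jensen's inequality to $\langle e^{\mathcal O}\rangle$ and let $\varepsilon\to0$. ∎

### D. Lower bound on the partition function

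**Lemma 3.** *For spread labels $y$ and $Q$ in a compact subset of $(0,\infty)$,*

$$\log Z\ge-\frac N2S(Q)-o(P).$$

*The same holds if one readout weight is fixed to zero.*

*Proof.* Let $\Phi$ be the $P\times N$ matrix of centred training features. At fixed readout weights, define

$$Z^\circ(v,y)=\mathbb E_W\,e^{-|r|^2/2T},\qquad r=y-\Phi v/\sqrt N .$$

In this proof, brackets refer to the corresponding Gibbs measure on $W$. If $|v|^2+|y|^2=O(P)$, Jensen's inequality gives $Z^\circ\ge e^{-O(P)}$. The Gibbs measure then has density at most $e^{O(P)}$ with respect to the prior. By (G1) and (G2), $\langle\|\Phi\|^2\rangle$ and $\langle|r|^2\rangle$ are $O(P)$. Consequently,

$$|\nabla_{v,y}\log Z^\circ|=O(\sqrt P). \tag{11}$$

In Steps 1 and 2, $v$ has bounded entries, its non-zero entries come in opposite pairs, and $Q=|v|^2/N$.

*Step 1: zero labels.* The pairing makes the Fourier integrand non-negative:

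$$Z^\circ(v,0)=\mathbb E_\xi\prod_{\text{pairs }j}\big|\mathbb E_we^{iv_jq_\xi}\big|^2 .$$

Restrict to $\sum_\mu\xi_\mu^4\le6P/T^2$. On this set, Lemma 1 shows that the product equals $e^{-Q\xi^\top K^\circ\xi/2+o(P)}$. By Markov's inequality, the set has probability at least $1/2$ under $\mathcal N(0,(G^\circ)^{-1})$. Hence

$$\log Z^\circ(v,0)\ge-\tfrac12\log\det(G^\circ/T)-o(P).$$

*Step 2: turning on the labels.* Use labels $sy$, with $0\le s\le1$, and set $\tau=(G^\circ)^{-1}y$. This vector is spread. Applying (6) to each unit with $H=e^{-|r|^2/2T}$ gives

$$\big\langle\tau\cdot\Phi v/\sqrt N\big\rangle=\frac1T\big\langle r\cdot(QK^\circ\tau+D)\big\rangle , \tag{12}$$

where

$$D=\frac1N\sum_iv_i^2\,d(w_i),\qquad d(w)_\nu=\sigma'(h_\nu)\sum_\mu C_{\nu\mu}\tau_\mu\psi(h_\mu)-(K^\circ\tau)_\nu .$$

For a unit vector $e$, the variable $e\cdot d(w)/\sqrt N$ is the centred version of $\Theta(\tau,\sqrt Ne)$. It is bounded and tends to zero in probability, uniformly in $e$. Chernoff's bound and a $1/2$-net of the sphere therefore give

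$$\mathbb P\big(|D|>\varepsilon\sqrt N\big)\le5^Pe^{-k\varepsilon N/2+o(N)}$$

under the prior, for all fixed $k,\varepsilon>0$. Since $k$ is arbitrary, this probability also vanishes under the Gibbs measure. As $|D|=O(\sqrt P)$ always, we get $\langle|D|^2\rangle=o(P)$, uniformly in $s$.

Adding $\langle\tau\cdot r\rangle$ to (12) yields

$$s\,\tau\cdot y=\langle r\rangle\cdot y/T+o(P)=-\partial_s\log Z^\circ(v,sy)+o(P).$$

Integrating in $s$ gives

$$\log Z^\circ(v,y)\ge-\tfrac12\log\det(G^\circ/T)-\tfrac12y^\top(G^\circ)^{-1}y-o(P). \tag{13}$$

*Step 3: the readout weights.* We have $Z=\mathbb E_vZ^\circ\big(v,\,y-mN^{-1/2}(\mathbf 1\cdot v)\mathbf 1\big)$. Take $Q$ as in the lemma and $\bar c$ from (4). Restrict $v$ by two conditions:

- its empirical law is within $\varepsilon$ of $\mathcal N(0,Q)$ in quadratic Wasserstein distance;
- $|mN^{-1/2}\mathbf 1\cdot v-\bar c|\le\varepsilon$, which is automatic if $m=0$.

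This set has probability bounded away from zero under $\mathcal N(0,QI_N)$. Its prior probability is therefore at least $e^{-N(Q-1-\log Q)/2-O(\varepsilon)N}$ for large $N$.

Up to a permutation, each such $v$ lies within $3\varepsilon\sqrt N$ of a bounded paired vector, obtained by clipping the symmetric quantiles of $\mathcal N(0,Q)$. By (11), we may apply (13) with labels $y-\bar c\mathbf 1$, at a cost $O(\varepsilon)P$. Finally, $\det G^\circ\le\det G$, and (4) gives

$$(y-\bar c\mathbf 1)^\top(G^\circ)^{-1}(y-\bar c\mathbf 1)=y^\top G^{-1}y-Qm^2(\mathbf 1^\top G^{-1}y)^2\le y^\top G^{-1}y .$$

Let $\varepsilon\to0$. Fixing one entry of $v$ to zero affects none of these estimates. ∎

### E. Free energy and predictor statistics: proof of Theorem 1

The gradient of $t\cdot\phi$ is

$$s_0\sum_\mu t_\mu x^\mu+\sum_\mu t_\mu\big(\sigma'(h_\mu)-s_0\big)x^\mu .$$

Thus $t\cdot\phi/\sqrt N$ is $\sqrt\chi$-Lipschitz, and its mean tends to zero. By (G1), Lemma 2 applies with $\tau=(t,0)$ and $\zeta=0$. Together with (8) and Lemma 3, it gives $\log Z=\log Z_{\rm KR}+o(P)$.

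For the predictor, let $u_\mu=\eta\operatorname{sign}(\langle f_*^\mu\rangle-\Gamma_\mu)$, and let $\bar u$ be the average of these entries. Take $\tau=(t-\bar u\mathbf 1,u)$. The perturbation has zero sum and increases the Lipschitz constant by $O(\eta)$. Lemma 2 therefore still applies for small fixed $\eta$.

On vectors of zero sum, $\mathbf K$ acts as the bounded matrix $\mathbf K^\circ$. Expanding $U$ with (7), and using $(T+\bar QK)t=y$, gives

$$U(\tau)=\log Z_{\rm KR}+u\cdot\Gamma+O(\eta^2P).$$

It follows that $\sum_\mu|\langle f_*^\mu\rangle-\Gamma_\mu|\le O(\eta P)+o(P)$. Let $\eta\to0$. ∎

### F. Datasets with shared and private coordinates

Both reductions use the same construction. Take $M$ labelled vectors $(z^a,y^a)$ of equal norm, called types, and let $P$ be a multiple of $M$. Assign $P/M$ training examples and $P/M$ test examples to each type. An example $\mu$ of type $a$ has label $y^a$ and input

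$$x^\mu=(\rho z^a,\ \bar\rho\,e_\mu),\qquad\bar\rho^2=1-\rho^2|z^a|^2, \tag{14}$$

where $e_1,\dots,e_{2P}$ are orthonormal. We call the first block shared and the second private. In both applications, $\rho\to0$.

The weights on private test coordinates do not enter the likelihood. Under the posterior they remain standard Gaussian and independent of all other weights. We write $\operatorname{av}_a$ for the average over types.

### G. Reduction from the maximum cut problem: proof of Theorem 2

*The graph.* Choose a rational $\theta\in(0,1)$ and an integer $b\ge1$ with $(1+\theta)(1+b^{-2})<\chi_0$. Given a graph from (H1), add $b^2n$ isolated vertices. To the vertices associate unit vectors $z_i\in\mathbb R^{(1+b^2)n}$, with inner product $-\theta/3$ for adjacent pairs and zero for other pairs. Using weak antiferromagnetic couplings to keep the spectrum almost unchanged follows Ref. [19].

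Summing over the $n$ original vertices, define

$$\Omega=\frac1n\max_{\vartheta\in\{\pm1\}^n}\Big|\sum_i\vartheta_iz_i\Big|^2=1+\frac{2\theta}{3n}\big(2\,\mathrm{maxcut}-\#\mathrm{edges}\big)\in[1,1+\theta].$$

By (H1), there is a constant $\gamma\in(0,1)$ such that, given a rational $\Omega_0\in[1,1+\theta]$, it is NP-hard to distinguish

$$\Omega\le(1-\gamma)^2\Omega_0\qquad\text{from}\qquad\Omega\ge(1+\gamma)^2\Omega_0 . \tag{15}$$

*The dataset.* The types are the $M=2(1+b^2)n$ vectors $\pm z_i$. Their label is $y_i=b$ at original vertices and $y_i=-1/b$ at added vertices. Thus

$$\operatorname{av}y^a=0,\qquad\operatorname{av}y^az^a=0,\qquad\operatorname{av}(y^a)^2=1 .$$

Let $\kappa=\operatorname{Var}\sigma(g)$, and consider

$$S_\infty(Q)=Q-1-\log Q+\alpha\log(1+Q\kappa/T)+\frac{\alpha}{T+Q\kappa}.$$

For small $\alpha$, its stationary points are $1+O(\alpha)$, and it is strictly convex there. It thus has a unique minimiser $Q_\alpha$. Set $\Delta=T+Q_\alpha\kappa$, and use (14) with

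$$P=Mn^6,\qquad\rho^2=\frac{\Delta^2M^2N}{b^2n\,\Omega_0P^2}=O(n/P). \tag{16}$$

Rounding $\rho^2$ to a rational within a factor $1+o(1)$ affects none of the conclusions. The reduction takes polynomial time. Below, $n\to\infty$ at fixed $\alpha$, and constants in $O(\sqrt\alpha)$ do not depend on $\alpha$.

The absolute row sums of $C$ are at most $1+2(1+\theta)\rho^2P/M$, and those of $\mathbf C$ are at most twice this. The data are therefore regular. For small $\alpha$,

$$\alpha\|C\|\le\alpha+4\Delta^2(1+\theta)(1+b^{-2})+o(1)\le17\Delta^2 . \tag{17}$$

*The correlation of a unit with the labels.* From now on, $w$ denotes the shared weights of a unit. Since $\sigma(s)+\sigma(-s)=|s|$,

$$F(u):=\operatorname{av}_a\,y^a\,\mathbb E\sigma(u\cdot z^a+\bar\rho g)=\frac1M\sum_iy_i\,e(u\cdot z_i),$$

where $e(s)=\mathbb E|s+\bar\rho g|-\mathbb E|\bar\rho g|$ satisfies $0\le e(s)\le\min(|s|,s^2)$.

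The sum of $|u\cdot z_i|$ is at most $\sqrt{n\Omega}\,|u|$ over original vertices, and at most $b\sqrt n\,|u|$ over added vertices. The two groups enter $F$ with opposite signs. Hence $|F(u)|\le\min(b\sqrt{n\Omega}\,|u|/M,\ |u|^2)$.

Decompose

$$\frac{y\cdot\phi}{\Delta\sqrt N}=q_1+q_2,\qquad q_1=\frac{PF(\rho w)}{\Delta\sqrt N}.$$

Given $w$, the variable $q_2$ is centred and $O(\sqrt\alpha)$-Lipschitz in the private weights. By (16),

$$|q_1|\le\sqrt{\Omega/\Omega_0}\,|w|,\qquad|q_1|=O\big(n|w|^2/\sqrt P\big). \tag{18}$$

In particular, $\mathbb Eq_1^2\to0$.

*The saddle point.* Conditioning on $w$ gives $K=(\kappa+o(1))I+\tilde K$. Here $\tilde K$ is positive semidefinite, of rank at most $M$ and trace $O(P)$, and $y^\top\tilde Ky=\Delta^2N\,\mathbb Eq_1^2=o(P)$.

It follows that $(T+QK)^{-1}y=y/(T+Q\kappa)+o(\sqrt P)$ in norm, and that $S\to S_\infty$ locally uniformly. So $\bar Q\to Q_\alpha$ and $t=y/\Delta+o(\sqrt P)$. The limit of $P^{-1}\log Z_{\rm KR}$ is independent of the graph.

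Since $y^\top Cy=\bar\rho^2P$, Eqs. (3) and (17) give

$$\chi\le(1+\theta)(1+b^{-2})+O(\sqrt\alpha)+o(1)\le\chi_0$$

for small $\alpha$ and large $n$. Furthermore, both $t^\top Kt=(t\cdot y-T|t|^2)/\bar Q$ and $y^\top Ky/\Delta^2$ equal $\kappa P/\Delta^2+o(P)$. By (7) and (8), $U(y/\Delta,0)=\log Z_{\rm KR}+o(P)$.

*An upper bound.* We claim that, for small $\alpha$ and any fixed $r\ge0$ with $r\sqrt{\Omega/\Omega_0}\le1-\gamma^2$,

$$\log Z+\frac{r-1}{\Delta}\,y_*\cdot\langle f_*\rangle\le\log Z_{\rm KR}+o(P). \tag{19}$$

Use Lemma 2 with $\tau=(y/\Delta,0)$ and $\zeta=(r-1)q_1$, so that $q=rq_1+q_2$. Averaging over the private test weights gives $\langle\sum_iv_iq_1(w_i)\rangle=y_*\cdot\langle f_*\rangle/\Delta$. It remains to check the moment hypothesis.

Choose $1<p<p'$ with $p'(1-\gamma^2)^2=1-\gamma'<1$. Then $pq^2\le p'r^2q_1^2+cq_2^2$, where $c$ depends only on $\gamma$. For small $\alpha$, (G1) gives $\mathbb E[e^{cq_2^2/2}\mid w]\le2$. On $|w|\le n$, the second bound in (18) gives $q_1=o(1)$. On the complement, the first bound gives

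$$\mathbb E\big[e^{p'r^2q_1^2/2};\,|w|>n\big]\le e^{-\gamma'n^2/4}\,(2/\gamma')^{(1+b^2)n/2}\to0 .$$

This proves (19).

*Small cuts.* In the first case of (15), take $r=1$ in (19). With Lemma 3, this gives $\log Z=\log Z_{\rm KR}+o(P)$. Taking $r=1\pm\gamma$ then gives $y_*\cdot\langle f_*\rangle=o(P)$. Thus (a) holds for large $n$.

*Large cuts.* In the second case, let $\vartheta$ attain $\Omega$, and put $\hat u=\sum_i\vartheta_iz_i/\sqrt{n\Omega}$. This unit vector is orthogonal to the added vertices. It satisfies $\sum_i|\hat u\cdot z_i|=\sqrt{n\Omega}$ and $|\hat u\cdot z_i|\le2/\sqrt n$.

Set $\eta=\gamma/(17\Delta)$. Shift the prior of one unit by $\sqrt{\eta P}$ in its readout weight and by $\sqrt{\eta P}\,\hat u$ in its shared weights. At the centre of this shifted law, the unit contributes the output

$$\hat f^\mu=\frac{\eta P\rho}{\sqrt N}\,\sigma\big(\hat u\cdot z^{a(\mu)}\big).$$

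These entries are bounded. By (16) and (17),

$$y\cdot\hat f\ge\eta\Delta(1+\gamma)P-o(P),\qquad|\hat f|^2\le\frac{\eta^2P^2\|C\|}N\le17\Delta^2\eta^2P+o(P).$$

Let $f_1$ be the actual contribution of the unit. Under the shifted law, $\mathbb E|f_1-\hat f|^2\le\eta\alpha P+o(P)$ and $\mathbb E\sum_\mu(f_1^\mu)^4=O(P)$. By Markov's inequality, on an event of probability at least $1/2$ we have $|f_1-\hat f|=O(\sqrt\alpha)\sqrt P$ and $\sum_\mu(f_1^\mu)^4=O(P)$.

The log-density of the shifted law relative to the prior has mean $\eta P$ and standard deviation $O(\sqrt P)$. The event therefore has prior probability at least $e^{-\eta P-o(P)}$. On it, apply Lemma 3 to the other units, with the spread labels $y-f_1$ and $Q=\bar Q$. Since $T+\bar QK\succeq\Delta-o(1)$,

$$\frac{\log Z-\log Z_{\rm KR}}P\ge-\eta+\frac{2y\cdot\hat f-|\hat f|^2}{2\Delta P}-O(\sqrt\alpha)-o(1)\ge\frac{\gamma^2}{34\Delta}-O(\sqrt\alpha)-o(1).$$

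For all small $\alpha$, this exceeds a fixed positive constant. Equation (19) with $r=0$ now gives

$$y_*\cdot\langle f_*\rangle\ge\Delta(\log Z-\log Z_{\rm KR})-o(P).$$

Hence (b) holds for a suitable $\varepsilon$. The labels are bounded by $b$, so approximating $\langle f_*\rangle$ within mean absolute error $\varepsilon/b$ separates the two cases. So does approximating $P^{-1}\log Z$ within $\varepsilon$. ∎

### H. Generalisation to deep networks: proof of Theorem 3

#### 1. The dataset

We first put (H2) in a convenient form. For every $\delta>0$, we may consider lists of equations $\vartheta_{i_1}\vartheta_{i_2}\vartheta_{i_3}=b_e$ whose three variables come from three disjoint sets. For some integer $n$, there are at most $6n$ variables, and variable $i$ occurs in a fraction $p_i\le1/n$ of the list. It is NP-hard to distinguish lists in which a fraction $1-\delta$ can be satisfied from lists obeying

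$$\big|\operatorname{av}_e\,b_e\vartheta_{i_1}\vartheta_{i_2}\vartheta_{i_3}\big|\le\delta\qquad\text{for all real }|\vartheta_i|\le1 . \tag{20}$$

To see this, consider a negative instance of (H2). Its signed average is an odd multilinear polynomial, bounded in absolute value by $2\delta_0$ on the cube. Take three copies of the variables and all six orderings of each equation. Polarisation bounds the resulting trilinear form by $(27/6)\,2\delta_0=9\delta_0$.

Let $n$ be the number of equations so obtained. Replace a variable occurring $d$ times by $D$ copies, where $D\in[d,2d)$ is a power of two. Let each equation choose its copies independently and uniformly. This distribution is realised by a list of polynomial length, and it preserves both cases.

The types are now pairs of an equation $e$ and signs $s\in\{\pm1\}^3$:

$$z^a=\sum_{j=1}^3s_j\mathbf e_{i_j}+\frac{\mathbf e_0}{\sqrt n},\qquad y^a=Yb_es_1s_2s_3 ,$$

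where the $\mathbf e_i$ are orthonormal. Use (14) with $P=Mn^2$ and $\rho^2=Y^2n/P$. Since $\operatorname{av}_{a'}|z^a\cdot z^{a'}|\le4/n$, the absolute row sums are at most $1+8Y^2$.

Let $W$ denote the shared first-layer weights. Let $\Psi$ be the map from $h^{(1)}$ to the output, which is determined by the later weights. It is Lipschitz with constant

$$\lambda=\Lambda^L\frac{|v|}{\sqrt{N_L}}\prod_{\ell=2}^L\frac{\|W^{(\ell)}\|}{\sqrt{N_{\ell-1}}}.$$

For $\xi$ standard Gaussian in $\mathbb R^{N_1}$, put

$$\bar f_a=\mathbb E_\xi\Psi(\rho Wz^a+\bar\rho\xi),\qquad\mathcal E=\operatorname{av}_a(y^a-\bar f_a)^2 .$$

Averaging over the private test weights and using (G1) gives

$$Y^2-2\big\langle\operatorname{av}_ay^a\bar f_a\big\rangle\le\epsilon_{\rm g}\le\langle\mathcal E+\lambda^2\rangle . \tag{21}$$

**Lemma 4.** *If $Z\ge e^{-AP}$, then $\langle\lambda^4\rangle$ and $\epsilon_{\rm g}$ are bounded by constants depending only on $A$, $T$, $\sigma$, $L$ and the loads.*

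*Proof.* The posterior density relative to the prior is at most $e^{AP}$, so (G2) bounds $\langle\lambda^4\rangle$. For a single example, (G1) and the inequality $-r^2/2T\le-sr+Ts^2/2$ give, after optimising $s$,

$$\mathbb E_\xi\,e^{-(y^a-\Psi)^2/2T}\le\exp\Big[-\frac{(y^a-\bar f_a)^2}{2(T+\lambda^2)}\Big].$$

Private weights are independent across examples under the prior. Hence the posterior probability that $\mathcal E/(T+\lambda^2)>2A+r$ is at most $e^{-Pr/2}$. The Cauchy–Schwarz inequality bounds $\langle\mathcal E\rangle$, and (21) concludes. ∎

#### 2. Almost satisfiable instances generalise

Take $\delta\le Y^{-2}$, and let $\vartheta$ satisfy a fraction $1-\delta$ of the equations. We show that $Z\ge e^{-A_0P}$ for large $n$, with $A_0$ independent of $Y$. Lemma 4 then gives $\epsilon_{\rm g}\le c_0$. All implied constants in this subsection are independent of $Y$.

Put $k_a=\sum_js_j\vartheta_{i_j}\in\{\pm1,\pm3\}$. The product $\prod_js_j\vartheta_{i_j}$ is a function $\pi(k_a)$ of this sum. For satisfied equations, $y^a=Y\pi(k_a)$.

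Set $\kappa_0=1$ and $\kappa_\ell=\mathbb E\sigma(\sqrt{\kappa_{\ell-1}}\,g)^2>0$. The smooth function $\bar\sigma_\ell(s)=\mathbb E\sigma(s+\sqrt{\kappa_{\ell-1}}\,g)$ is not a polynomial. Otherwise it would be affine, being Lipschitz, and the Hermite expansion would force $\sigma$ to be affine.

By the classical argument of Ref. [25], the functions $k\mapsto\bar\sigma_\ell(\omega_1k+\omega_2)$ span all functions on $\{\pm1,\pm3\}$. Indeed, differentiating in $\omega_1$ at zero shows that a vector orthogonal to all of them is orthogonal to $1,k,k^2,k^3$. We can therefore choose $\omega_j^\ell,u_j^\ell\in\mathbb R^2$, for $j=1,\dots,4$, such that on this set

$$\sum_ju_j^\ell\,\bar\sigma_\ell\big(\omega_j^\ell\cdot(k,1)\big)=\begin{cases}(\pi(k),1),&\ell=1,\\ (k,1),&\ell\ge2.\end{cases}$$

In each layer select four blocks of $Y^2$ units, and define

$$X_0=(k_a,1),\qquad X_\ell=Y^{-2}\sum_ju_j^\ell\sum_{i\in\text{block }j}\sigma(h_i^{(\ell)}).$$

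Shift the prior means so that each unit in block $j$ of layer $\ell$ receives the extra input $\omega_j^\ell\cdot X_{\ell-1}$, and the output receives the extra term $Y(X_L)_1$. This requires:

- in the first layer, $4Y^2$ vectors of squared norm $O(n/\rho^2)=O(P/Y^2)$;
- in each later layer, $16Y^4$ entries of size $O(\sqrt P/Y^2)$;
- in the readout, $4Y^2$ entries of size $O(\sqrt P/Y)$.

The relative entropy of the shifted law is half the squared norm of the shift, hence $O(P)$.

Fix an input. Given the previous layer, each pre-activation equals its extra input plus an independent centred Gaussian. The standard deviation is $1$ in the first layer and $|\sigma(h^{(\ell-1)})|/\sqrt{N_{\ell-1}}$ thereafter. Only boundedly many units are shifted, so by induction this standard deviation tends to $\sqrt{\kappa_{\ell-1}}$ in $L^2$.

Each block average adds an $L^2$ error $O(1/Y)$, and errors propagate with bounded Lipschitz constants. Thus $X_L$ is within $O(1/Y)+o(1)$ of $(\pi(k_a),1)$ in $L^2$. The remaining part of the output has variance $\kappa_L+o(1)$.

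Unsatisfied equations contribute $O(Y^2\delta P)$ to the loss, so $\mathbb E|y-f|^2=O(P)$ under the shifted law. The Gibbs variational inequality bounds $-\log Z$ by the relative entropy plus $\mathbb E|y-f|^2/2T$. This proves $Z\ge e^{-A_0P}$.

#### 3. The other instances do not generalise

Assume (20). Implied constants may now depend on $Y$, but not on $\delta$ or on the radius $R$ introduced below.

Jensen's inequality under the prior gives $Z\ge e^{-O(P)}$. Hence $\langle\lambda^4\rangle=O(1)$, and the posterior has relative entropy $O(P)$. Apply the chain rule and (G3), conditionally on the later weights. This couples the posterior to a standard Gaussian matrix $W^0$ that is **independent of $\Psi$**, with $\langle\|W-W^0\|_F^2\rangle=O(P)$. Brackets now include this coupling.

Set $d_i=\rho(W-W^0)\mathbf e_i$ for $i\ge1$, and $d_0=\rho(W-W^0)\mathbf e_0/\sqrt n$. Then

$$\rho Wz^a=g_a+d_0+\sum_js_jd_{i_j},\qquad g_a=\rho W^0z^a .$$

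With $p_0=1$, the variable $X=\sum_{i\ge0}p_i|d_i|^2$ has $\langle X\rangle=O(\rho^2P/n)=O(1)$. We bound $\langle\operatorname{av}y^a\bar f_a\rangle$ in three steps.

*Truncation.* Replace by zero every $d_i$ with $|d_i|>R$. Since $\sum_{i\ge0}p_i=4$, the average absolute change in $\bar f_a$ is at most

$$\lambda\min(2\sqrt X,\,X/R)\le\lambda X^{3/4}\sqrt{2/R}.$$

By Hölder's inequality, its expectation is $O(R^{-1/2})$. Let $h_a$ be the truncated value of $d_0+\sum_js_jd_{i_j}$, so that $|h_a|\le4R$.

*Removing $g_a$.* Shifting $\bar\rho\xi$ by $h$ amounts to multiplying its density by $\mathcal L_h(\xi)=\exp(h\cdot\xi/\bar\rho-|h|^2/2\bar\rho^2)$. For $\bar\rho^2\ge1/2$,

$$\mathbb E_\xi\mathcal L_{h_a}\mathcal L_{h_{a'}}=e^{h_a\cdot h_{a'}/\bar\rho^2}\le e^{32R^2}. \tag{22}$$

Let $\Psi^\circ$ be the convolution of $\Psi$ with the law of $g_a$, which is the same for all types. It is $\lambda$-Lipschitz. Since $g_a$ is independent of $\Psi$, (G1) gives

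$$\Big\langle\mathbb E_\xi\big[\Psi(g_a+\bar\rho\xi)-\Psi^\circ(\bar\rho\xi)\big]^2\Big\rangle\le4\rho^2\langle\lambda^2\rangle .$$

By (22) and Cauchy–Schwarz in $\xi$, replacing $\mathbb E_\xi\Psi(g_a+h_a+\bar\rho\xi)$ by $\mathbb E_\xi\Psi^\circ(h_a+\bar\rho\xi)$ costs $O(\rho e^{16R^2})$ in expectation. This holds however $h_a$ depends on $g_a$.

*Using (20).* The labels average to zero, so we may subtract the mean of $\Psi^\circ(\bar\rho\xi)$. Cauchy–Schwarz and (G1) then give

$$\Big|\operatorname{av}_ay^a\,\mathbb E_\xi\Psi^\circ(h_a+\bar\rho\xi)\Big|^2\le\lambda^2\operatorname{av}_{a,a'}y^ay^{a'}e^{h_a\cdot h_{a'}/\bar\rho^2}.$$

Fix $a'$ and the signs of $a$. The exponential is a product of one constant factor and three factors that each depend on one variable of the equation. Each factor is at most $e^{8R^2}$. By (20), the right side is at most $\lambda^2Y^2\delta e^{32R^2}$.

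Collecting the three estimates,

$$\big\langle\operatorname{av}_ay^a\bar f_a\big\rangle=O\Big(R^{-1/2}+e^{16R^2}\big(\rho+\sqrt\delta\big)\Big).$$

Choose $R$ large and then $\delta$ small, both independently of the instance. For large $n$, the left side is at most $1/2$. Equation (21) gives $\epsilon_{\rm g}\ge Y^2-1$. ∎
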